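# The Extended Dai–Yuan Conjugate Gradient Strategy: A Counterexample, a Correction and Convergence Rates without Restarts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Esmaeili, Rostami and Kimiaei stated that their extended Dai–Yuan method satisfies $\liminf\|g_k\|=0$ when the level set is bounded and the gradient is Lipschitz continuous. We disprove this with a smooth function of two variables, for any window containing an earlier gradient norm. We then prove three positive results for functions that are bounded below and have Lipschitz gradients. First, changing one denominator gives global convergence, with an explicit bound and no assumption on the level set. Second, for $C^2$ functions with a bounded level set and an Armijo constant below $1/2$, the unmodified method can fail only by jumping infinitely often over ridges of a fixed height. In particular it does not fail on quasiconvex functions in this class. Third, for the same Armijo constants, the corrected method has an explicit global linear rate on strongly convex functions with Lipschitz Hessians. No restart or truncation is used.

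**Keywords.** Unconstrained optimization, conjugate gradient method, nonmonotone line search, global convergence, linear convergence.

## 1. Introduction

We study the problem
$$\min_{x\in\mathbb R^n} f(x),$$
where $f$ is continuously differentiable and $f_{\inf}:=\inf f>-\infty$.

**Notation.** We write $g:=\nabla f$, $f_k:=f(x_k)$, $g_k:=g(x_k)$ and $y_k:=g_{k+1}-g_k$. The norm $\|\cdot\|$ is Euclidean, and $\|v\|_H:=\sqrt{v^THv}$ for positive definite $H$.

A conjugate gradient method sets $x_{k+1}:=x_k+\alpha_kd_k$, where $d_k$ combines $g_k$ with $\beta_kd_{k-1}$. The parameters of Fletcher–Reeves (FR) [9] and Dai–Yuan (DY) [5] are
$$\beta_k^{FR}:=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{DY}:=\frac{\|g_k\|^2}{d_{k-1}^Ty_{k-1}}.$$
Zhang, Zhou and Li [17] gave a modified FR direction that is always a descent direction, and proved $\liminf\|g_k\|=0$ under an Armijo-type search. The NSCG method of Esmaeili, Rostami and Kimiaei [8] switches between a direction of this form and a DY direction whose numerator remembers earlier gradient norms. Its steps come from the nonmonotone backtracking of [1], a variant of [10]. The main result of [8], Theorem 3.6 there, asserts $\liminf\|g_k\|=0$ for bounded level sets and Lipschitz gradients.

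Rates are difficult for FR and DY type methods, because their directions can stay almost orthogonal to the gradient [15]. The complexity results of [2, 13, 14] prevent this by restart tests. The local linear rate in [11] concerns a Polak–Ribière type parameter, which contains the factor $y_{k-1}$. For unrestarted FR with exact searches, Das Gupta, Freund, Sun and Taylor [6] obtained a nonasymptotic bound whose contraction factor deteriorates with $k$.

**Content.** The gradient is Lipschitz continuous in all four results below, and $\gamma$ denotes the Armijo constant.

- The main theorem of [8] is false for all values of the parameters once an earlier gradient norm is remembered (Theorem 4.1).
- A corrected method, which equals NSCG when no earlier norm is remembered, satisfies $\min_{i\le k}\|g_i\|^2=O(1/\ln k)$ without a bounded level set (Theorem 3.4).
- If $f\in C^2$, the level set is bounded and $\gamma<1/2$, then the unmodified method satisfies $\liminf\|g_k\|=0$ whenever the heights of the ridges crossed by its steps tend to zero. This covers quasiconvex functions (Theorem 3.5).
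- If $\gamma<1/2$, the corrected method has an explicit global linear rate on strongly convex functions with Lipschitz Hessians (Theorem 3.6 and Corollary 3.7).

The last two results rest on one observation, which we have not found in the literature. The step size cannot drift past a point of the backtracking grid without overshooting the minimizer on the search line, and the DY branch then shortens the direction. Backtracking thus does the work of a restart.

Section 2 describes the two methods and Section 3 contains the convergence theory. The counterexample is in Section 4. Section 5 treats compressive sensing, and Section 6 concludes.

## 2. The spectral conjugate gradient method and its correction

Fix $\eta,\sigma,\gamma\in(0,1)$ and integers $N_1,N_2\ge0$. Let the window lengths satisfy $0\le n_i(k)\le\min\{k,N_i\}$. Let $\nu_k\in[0,\bar\nu]$, where $\bar\nu<1$ as in the input of [8, Algorithm 1]. Put
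$$G_k:=\max_{0\le j\le n_1(k)}\|g_{k-j}\|^2,\qquad \Gamma_k:=\eta G_k+(1-\eta)\|g_k\|^2,$$
$$R_k:=\nu_k\max_{0\le j\le n_2(k)}f_{k-j}+(1-\nu_k)f_k .$$
Let $\mathcal I_1:=\{k\ge1: g_k^Td_{k-1}>0\}$, and let $\mathcal I_2$ contain all other indices, including $0$. The directions are $d_0:=-g_0$ and, for $k\geq1$,
$$d_k:=\begin{cases}-(1+\eta)\dfrac{G_k}{\|g_k\|^2}\,g_k+\dfrac{\Gamma_k}{d_{k-1}^Ty_{k-1}}\,d_{k-1},&k\in\mathcal I_1,\\[3mm] -\Big(1+\dfrac{g_k^Td_{k-1}}{m_{k-1}}\Big)g_k+\dfrac{\|g_k\|^2}{m_{k-1}}\,d_{k-1},&k\in\mathcal I_2.\end{cases}\tag{1}$$
The two methods differ only in the denominator $m_k$.

- **NSCG** [8] takes $m_k:=\|g_k\|^2$ for all $k$.
- **CSCG**, the corrected method, takes $m_k:=G_k$ for $k\in\mathcal I_1$ and $m_k:=\|g_k\|^2$ for $k\in\mathcal I_2$.

**Algorithm 1.** Given $x_0$, repeat for $k=0,1,\dots$:

1. Stop if $g_k=0$. Otherwise compute $d_k$.
2. Let $\alpha_k$ be the largest $\alpha\in\{1,\sigma,\sigma^2,\dots\}$ such that
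$$f(x_k+\alpha d_k)\le R_k+\gamma\alpha g_k^Td_k.\tag{2}$$
3. Set $x_{k+1}:=x_k+\alpha_kd_k$.

The update printed in line 12 of [8, Algorithm 1] would keep $n_1(k)=0$, whereas the definition and discussion in [8] concern a nontrivial window. Both readings are covered here. If $n_1\equiv0$, the two methods coincide, so every result on CSCG applies to NSCG itself.

## 3. Convergence theory

We assume that $g_k\neq0$ for all $k$. The assumptions of [8] are as follows.

**(H1)** The level set $\mathcal L:=\{x:f(x)\le f_0\}$ is bounded.

**(H2)** $\|g(x)-g(x')\|\le L\|x-x'\|$ for all $x,x'\in\mathbb R^n$.

We use the normalized quantities
$$D_k:=-g_k^Td_k,\qquad u_k:=d_k/D_k,\qquad a_k:=\alpha_kD_k,\qquad \rho_k:=u_k^Ty_k .$$
Thus $x_{k+1}=x_k+a_ku_k$, $g_k^Tu_k=-1$ and $g_{k+1}^Tu_k=\rho_k-1$. Put $Q_k:=G_k/m_k$ for $k\in\mathcal I_1$ and $Q_k:=1$ otherwise. Then $Q_k\ge1$, and $Q_k\equiv1$ for CSCG. The following three lemmas hold for both methods.

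**Lemma 3.1.** *We have $D_k\ge\eta\|g_k\|^2$, and $D_k=\|g_k\|^2$ for $k\in\mathcal I_2$. For $k\ge1$ there is $\lambda_k>0$ such that*
$$u_k=\lambda_ku_{k-1}-\big(1+\lambda_k(\rho_{k-1}-1)\big)\frac{g_k}{\|g_k\|^2},\tag{3}$$
$$\|u_k\|^2\le\lambda_k^2\|u_{k-1}\|^2+\|g_k\|^{-2}.\tag{4}$$
*Moreover:*

1. *$k\in\mathcal I_1$ if and only if $\rho_{k-1}>1$, and then $\lambda_k\le1/(1+\eta\rho_{k-1})$.*
2. *Let $k\in\mathcal I_2$. If $k-1\in\mathcal I_2$, then $\lambda_k=1$. If $k-1\in\mathcal I_1$, then $\lambda_k\le(1+\eta)Q_{k-1}$ and $\lambda_k\lambda_{k-1}\le Q_{k-1}/\rho_{k-2}$.*
3. *$1/\lambda_k\le(2/\eta)\max\{1,\rho_{k-1}\}$.*
4. *$\lambda_{j+1}\cdots\lambda_k\le(1+\eta)Q_j\cdots Q_{k-1}$ for $0\le j<k$.*

*Proof.* We have $D_0=\|g_0\|^2$. Suppose $D_{k-1}>0$. Since $R_{k-1}\geq f_{k-1}$, backtracking terminates. Also $g_k^Td_{k-1}=D_{k-1}(\rho_{k-1}-1)$, which characterizes $\mathcal I_1$. For $k\in\mathcal I_2$, (1) gives $D_k=\|g_k\|^2$. For $k\in\mathcal I_1$, it gives $D_k=(1+\eta)G_k-\Gamma_k(1-1/\rho_{k-1})$. As $\eta G_k\le\Gamma_k\le G_k$,
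$$\eta G_k+\Gamma_k/\rho_{k-1}\le D_k\le(1+\eta)G_k\qquad(k\in\mathcal I_1).\tag{5}$$

Let $P_k$ be the orthogonal projection onto $g_k^\perp$. Projecting (1) and using $g_k^Tu_k=-1$, we get
$$u_k=-\frac{g_k}{\|g_k\|^2}+\lambda_kP_ku_{k-1},\qquad \lambda_k=\begin{cases}\Gamma_k/(\rho_{k-1}D_k),&k\in\mathcal I_1,\\ D_{k-1}/m_{k-1},&k\in\mathcal I_2.\end{cases}$$
This proves (3) and (4). Together with (5), it proves items 1–3.

For item 4, a factor $\lambda_i$ can exceed $1$ only if $i\in\mathcal I_2$ and $i-1\in\mathcal I_1$. If $i>j+1$, pair it with $\lambda_{i-1}$. These pairs are disjoint, and each has product at most $Q_{i-1}$. If $i=j+1$, use $\lambda_i\le(1+\eta)Q_j$. □

Let $F_k:=\max_{0\le j\le\min\{k,N_2\}}f_{k-j}$ and $c_0:=\gamma(1-\bar\nu)^{N_2+1}$.

**Lemma 3.2.** *The sequence $\{F_k\}$ is nonincreasing and*
$$F_k-F_{k+N_2+1}\ge c_0(a_k+F_k-f_k).\tag{6}$$
*Hence $x_k\in\mathcal L$, the sequence $\{f_k\}$ converges, and $\sum_k a_k\le(N_2+1)(f_0-f_{\inf})/c_0$. Under (H2),*
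$$a_k\ge\frac{c_1}{\|u_k\|^2},\qquad \|g_k\|\le Z,\tag{7}$$
*where $c_1:=\min\{\eta,2\sigma(1-\gamma)/L\}$ and $Z:=\sqrt{2L(f_0-f_{\inf})}$.*

*Proof.* By (2), $f_{i+1}\le\bar\nu F_i+(1-\bar\nu)f_i-\gamma a_i\le F_i$. So $\{F_k\}$ is nonincreasing, and for $i\ge k$,
$$F_k-f_{i+1}\ge(1-\bar\nu)(F_k-f_i)+\gamma a_i .$$
Iterating gives $F_k-f_{k+j}\ge c_0(a_k+F_k-f_k)$ for $1\le j\le N_2+1$, which is (6). Summing (6) bounds $\sum a_k$ and shows that $F_k-f_k\to0$.

If $\alpha_k=1$, then $a_k\ge\eta\|g_k\|^2\ge\eta/\|u_k\|^2$. Otherwise $\alpha_k/\sigma$ was rejected, and (H2) gives
$$-\gamma a_k/\sigma<-a_k/\sigma+\tfrac L2(a_k/\sigma)^2\|u_k\|^2 .$$
This proves the first bound in (7). The second follows from the standard inequality $\|g(x)\|^2\le2L(f(x)-f_{\inf})$. □

When $\gamma<1/2$, we define $\tau\in(0,1)$ by
$$(1+\tau)^9=\min\{1+\eta,\;2(1-\gamma)\}.\tag{8}$$
For $B>0$ we write $\bar B:=(1+\tau)^4B$, so that $\bar B\le2B$.

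In the applications of the next lemma, $X_k^{-2}$ approximates the exact step size for $k\in\mathcal I_2$, and $B^{-2}$ is a point of the backtracking grid. Condition (b) expresses that this point is still accepted when it slightly overshoots.

**Lemma 3.3.** *Let $\gamma<1/2$, $B>0$, and $X_k\ge0$ for $k\ge k_0$, with $X_{k_0}\le B/4$. Suppose that the following hold for every $k\ge k_0$ such that $X_{k_0},\dots,X_k\le\bar B$:*

*(a) if $X_{k+1}>B/4$, then $X_{k+1}\le(1+\tau)\lambda_{k+1}X_k$ and $Q_k\le1+\tau$;*

*(b) if $k\in\mathcal I_2$ and $X_k>B$, then $X_k\le(1+\tau)\rho_kB$.*

*Then $X_k\le\bar B$ for all $k\ge k_0$.*

*Proof.* We show by induction that $X_i\le\bar B$, and that $X_i\le B$ when $i\in\mathcal I_1$. Suppose this holds for $k_0\le i\le k$. With (b), it gives
$$X_i\le(1+\tau)B\max\{1,\rho_i\},\qquad k_0\le i\le k.\tag{9}$$
We may assume $X_{k+1}>B/4$, so that (a) applies and $\lambda_{k+1}\le(1+\eta)(1+\tau)$. If $X_k\le B/4$, then $X_{k+1}\le(1+\tau)^2(1+\eta)B/4\le B$. So assume also $X_k>B/4$. Then $k>k_0$, and (a) applies at $k-1$ as well. We use Lemma 3.1 in three cases.

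*Case (i): $k+1\in\mathcal I_1$.* Then $X_{k+1}\le(1+\tau)^5B/(1+\eta)\le B$.

*Case (ii): $k,k+1\in\mathcal I_2$.* Then $\lambda_{k+1}=1$ and $\rho_k\le1$, so (9) gives $X_{k+1}\le(1+\tau)^2B$.

*Case (iii): $k\in\mathcal I_1$ and $k+1\in\mathcal I_2$.* Then $\rho_{k-1}>1$, and (9) gives
$$X_{k+1}\le(1+\tau)^2\lambda_{k+1}\lambda_kX_{k-1}\le(1+\tau)^3X_{k-1}/\rho_{k-1}\le\bar B.\qquad\square$$

The first theorem gives the conclusion claimed in [8] for CSCG, with a rate and without (H1). Given Lemma 3.1, its proof is the summation argument of Dai and Yuan [5].

**Theorem 3.4.** *Under (H2), CSCG satisfies*
$$\min_{0\le i\le k}\|g_i\|^2\le\frac{(1+\eta)^2(N_2+1)(f_0-f_{\inf})}{c_0c_1\ln(k+2)}\qquad(k\geq0).$$
*In particular, $\liminf_{k\to\infty}\|g_k\|=0$.*

*Proof.* Let $\zeta:=\min_{i\le k}\|g_i\|$. Since $Q_i\equiv1$, (4) and item 4 of Lemma 3.1 give
$$\|u_j\|^2\le(1+\eta)^2\sum_{i=0}^j\|g_i\|^{-2}\le\frac{(1+\eta)^2(j+1)}{\zeta^2},\qquad j\le k .$$
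By (7), $\sum_{j\le k}a_j\ge c_1\zeta^2(1+\eta)^{-2}\ln(k+2)$. Now apply Lemma 3.2. □

This argument does not apply to NSCG, because the product of the $Q_k$ can diverge. Define the height of the ridge crossed at step $k$ by
$$\Omega_k:=\max_{x\in[x_k,x_{k+1}]}f(x)-\max\{f_k,f_{k+1}\}.$$

**Theorem 3.5.** *Let $f\in C^2$ satisfy (H1) and (H2), and let $\gamma<1/2$. If the iterates of NSCG satisfy $\Omega_k\to0$, then $\liminf_{k\to\infty}\|g_k\|=0$.*

*The condition $\Omega_k\to0$ holds if $f$ is quasiconvex, and also if $\|x_{k+1}-x_k\|\to0$. If $f$ is convex, then $f_k\to f_{\inf}$ and $g_k\to0$.*

*Proof.* Suppose that $\Omega_k\to0$ and $\|g_k\|\ge\zeta>0$ for all $k$. Put $\Delta:=\operatorname{diam}\mathcal L$ and
$$t_k:=\|u_k\|,\quad e_k:=u_k/t_k,\quad \ell_k:=a_kt_k\le\Delta,\quad h_k:=\max\{0,\,e_k^T\nabla^2f(x_k)e_k\}.$$
By Lemmas 3.1 and 3.2, $\alpha_k\to0$ and $\sum t_k^{-2}<\infty$. In particular $t_k\to\infty$. All constants below are independent of $k$.

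*Step 1: estimates for one step.* We claim that
$$t_{k+1}=(1+o(1))\lambda_{k+1}t_k,\qquad \|e_{k+1}-e_k\|\le C_1\ell_k(h_k+o(1)),\tag{10}$$
$$h_{k+1}-h_k\to0,\qquad \ell_kh_k\to0.\tag{11}$$
By compactness, it suffices to prove this, with a fixed $C_1$, along any subsequence on which $x_k\to x$, $e_k\to e$ and $\ell_k\to\ell$. Put $\psi(s):=f(x+se)$. Then $\psi'(0)=\lim(-1/t_k)=0$ and $\rho_k/t_k=e_k^Ty_k\to\psi'(\ell)$.

Suppose $\ell>0$. Since $\{f_k\}$ converges and $\Omega_k\to0$, both endpoints maximize $\psi$ on $[0,\ell]$. Hence $\psi'(\ell)\ge0$. If $\psi'(\ell)>0$, then eventually $k+1\in\mathcal I_1$ and $\lambda_{k+1}t_k\le t_k/(\eta\rho_k)$ stays bounded. By (4), this contradicts $t_{k+1}\to\infty$. Therefore $\psi'(\ell)=0$, and so $\psi''(0)\le0$ and $\psi''(\ell)\le0$.

Suppose $\ell=0$. For large $k$ the trial $\alpha_k/\sigma$ was rejected, and Taylor's theorem gives
$$2\sigma(1-\gamma)<\ell_kt_k(\psi''(0)+o(1)).$$
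Hence $\psi''(0)\ge0$, $h_k\to\psi''(0)$ and $\rho_k=\ell_kt_k(h_k+o(1))$.

In both cases $\ell_kh_k\to0$, and $\delta_k:=(1+|\rho_k|)/t_k$ satisfies
$$\delta_k\to0,\qquad \delta_k\le\Big(1+\frac1{2\sigma(1-\gamma)}\Big)\ell_k(h_k+o(1)).$$
By (3) and item 3 of Lemma 3.1,
$$\Big\|\frac{u_{k+1}}{\lambda_{k+1}t_k}-e_k\Big\|\le\frac{3\delta_k}{\eta\zeta}.$$
This proves (10) and $e_{k+1}\to e$. Thus $h_{k+1}\to\max\{0,\psi''(\ell)\}$, which equals $\lim h_k$ in both cases. This proves (11).

*Step 2: growth along a path of bounded length.* By (4), $t_i^2(1-\zeta^{-2}t_i^{-2})\le\lambda_i^2t_{i-1}^2$. Since $\sum t_i^{-2}<\infty$, item 4 of Lemma 3.1 gives $t_k\le4Q_j\cdots Q_{k-1}t_j$ for all large $j$ and all $k>j$. By (H2),
$$Q_i\le1+2ZL\zeta^{-2}(\ell_{i-1}+\dots+\ell_{i-N_1}).$$
Every $\ell_i$ is at most $\Delta$. Hence there is $C_2\ge1$ such that, for large $j$,
$$\ell_j+\dots+\ell_{k-1}\le3\Delta\quad\Longrightarrow\quad t_k\le C_2t_j.\tag{12}$$

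*Step 3: positive curvature recurs.* Put $h_*:=1/(8C_1\Delta)$, and call $i$ *curved* if $h_i\ge h_*$. We claim that if $j$ is large and none of $j,\dots,k-1$ is curved, then $\ell_j+\dots+\ell_{k-1}\le2\Delta$.

Otherwise take the least $k$ for which the sum exceeds $2\Delta$. By (10), $\|e_i-e_j\|\le2C_1h_*\cdot2\Delta=1/2$ for $j\le i<k$. Then $e_j^T(x_k-x_j)\ge\frac12\sum_{i=j}^{k-1}\ell_i>\Delta$, which is impossible.

By (12) and $t_k\to\infty$, there are therefore infinitely many curved indices. Moreover, if $j$ is large and is the last curved index not exceeding $k$, then
$$\max\{t_k,t_{k+1}\}\le C_2t_j.\tag{13}$$

*Step 4: application of Lemma 3.3.* Put
$$X_k:=\|g_k\|t_k\sqrt{h_k},\qquad \hat h:=h_*\zeta^2/(8C_2Z)^2 .$$
Along the indices with $\max\{h_k,h_{k+1}\}>\hat h$, (11) gives $h_{k+1}/h_k\to1$ and $\ell_{k-i}\to0$ for $0\le i\le N_1$. Along these indices, consequently,
$$Q_k\to1,\qquad X_{k+1}=(1+o(1))\lambda_{k+1}X_k,\qquad \rho_k=(1+o(1))a_kt_k^2h_k .$$
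Choose a curved index $k_0$ so large that (13) holds for $j\geq k_0$, and that all these indices $k\ge k_0$ satisfy
$$Q_k\le1+\tau,\qquad X_{k+1}\le(1+\tau)\lambda_{k+1}X_k,\qquad (1+\tau)\rho_k\ge a_kt_k^2h_k.\tag{14}$$
Next choose $B\ge4X_{k_0}$ with $B^{-2}\in\{1,\sigma,\sigma^2,\dots\}$. Take it so large that $\|\nabla^2f(x')-\nabla^2f(x)\|\le\tau\hat h$ whenever $x\in\mathcal L$ and $\|x'-x\|\le2Z/(B\hat h^{1/2})$.

Suppose $X_{k_0},\dots,X_k\le\bar B$. By (13), $\max\{t_k,t_{k+1}\}\le2BC_2/(\zeta\sqrt{h_*})$. For $i\in\{k,k+1\}$, the inequality $X_i>B/4$ therefore forces $h_i>\hat h$. So (14) gives condition (a).

For (b), let $k\in\mathcal I_2$ and $X_k>B$, and put $a:=\|g_k\|^2/B^2$. The trial step $B^{-2}d_k=au_k$ has length $\|g_k\|X_k/(B^2\sqrt{h_k})\le2Z/(B\hat h^{1/2})$. By the choice of $B$ and (8),
$$f(x_k+au_k)\le f_k-a+\frac{(1+\tau)aX_k^2}{2B^2}\le f_k-\gamma a .$$
Thus $\alpha_k\ge B^{-2}$, and (14) gives $(1+\tau)\rho_k\ge X_k^2/B^2\ge X_k/B$. This is (b).

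Lemma 3.3 now shows that $\{X_k\}$ is bounded. But $X_j\ge\zeta\sqrt{h_*}\,t_j\to\infty$ along the curved indices. This contradiction proves the first assertion.

Quasiconvexity gives $\Omega_k=0$, and vanishing steps give $\Omega_k\to0$ by uniform continuity on bounded sets. If $f$ is convex, a subsequence converges to a stationary point, which is a minimizer. Since $\{f_k\}$ converges, $f_k\to f_{\inf}$, and $\|g_k\|^2\le2L(f_k-f_{\inf})\to0$. □

For the linear rate we use the following assumption, with $\tau$ as in (8).

**(H3)** There are a convex set $U$ containing a stationary point $x_*$, and constants $\mu>0$ and $r\in(0,\infty]$, with the following property. The function $f$ is $C^2$ near $U_r:=\{x:\operatorname{dist}(x,U)\le r\}$, and
$$\mu I\preceq\nabla^2f(x')\preceq(1+\tau)\nabla^2f(x)\qquad\text{for all }x,x'\in U_r\text{ with }\|x-x'\|\le r .$$

**Theorem 3.6.** *Let $\gamma<1/2$, let (H2) and (H3) hold, and suppose the iterates of CSCG lie in $U$ for $k\ge k_0$. Put*
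$$f_*:=f(x_*),\quad H_k:=\nabla^2f(x_k),\quad X_k:=\|g_k\|\,\|u_k\|_{H_k},\quad E:=\sqrt L+\frac Z{r\sqrt\mu}.$$
*Let $B$ be the least number with $B^{-2}\in\{1,\sigma,\sigma^2,\dots\}$ and $B\ge\max\{4X_{k_0},\,112E/(\eta\tau)\}$. Then, for all $k\ge k_0$, we have $a_k\ge\eta\sigma\|g_k\|^2/B^2$ and*
$$F_{k+N_2+1}-f_*\le\Big(1-\frac{2c_0\eta\sigma\mu}{B^2}\Big)(F_k-f_*).\tag{15}$$
*In particular, $f_k\to f_*$, $x_k\to x_*$ and $g_k\to0$, all R-linearly.*

*Proof.* We verify the conditions of Lemma 3.3. Let $\bar H$ be the mean of $\nabla^2f$ on $[x_k,x_{k+1}]$. Then $y_k=a_k\bar Hu_k$, so
$$\rho_k=a_k\|u_k\|_{\bar H}^2>0,\qquad \|y_k\|^2\le La_k\rho_k .$$

If $\|x_{k+1}-x_k\|\le r$, then $a_k\|u_k\|^2_{H_k}\le(1+\tau)\rho_k$ and $H_{k+1}\preceq(1+\tau)H_k$. Hence
$$\|g_{k+1}\|\,\|u_k\|_{H_{k+1}}\le\sqrt{1+\tau}\,(\|g_k\|+\|y_k\|)\|u_k\|_{H_k}\le\sqrt{1+\tau}\,X_k+2\sqrt L\rho_k .$$
If $\|x_{k+1}-x_k\|>r$, integration over the final piece of length $r$ gives
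$$\rho_k\ge\frac{r\|u_k\|^2_{H_{k+1}}}{(1+\tau)\|u_k\|}\ge\frac{r\sqrt\mu}2\|u_k\|_{H_{k+1}} .$$
In either case, $\|g_{k+1}\|\,\|u_k\|_{H_{k+1}}\le\sqrt{1+\tau}\,X_k+2E\rho_k$.

For CSCG, Lemma 3.1 gives $\lambda_{k+1}\max\{1,\rho_k\}\le2/\eta$. Hence $|1+\lambda_{k+1}(\rho_k-1)|\le3/\eta$, and (3) yields
$$X_{k+1}\le\sqrt{1+\tau}\,\lambda_{k+1}X_k+\frac{7E}\eta\le\sqrt{1+\tau}\,\lambda_{k+1}X_k+\frac{\tau B}{16}.$$
If $X_{k+1}>B/4$, the last term is at most $\tau X_{k+1}/4$. Since $\sqrt{1+\tau}\,(1-\tau/4)\ge1$ and $Q_k=1$, condition (a) follows.

Now let $X_k\le\bar B$ and $0<a\le A_k:=\|g_k\|^2/B^2$. Then $a\|u_k\|\le2Z/(B\sqrt\mu)\le r$ and $a\|u_k\|_{H_k}^2\le(1+\tau)^8$. By (H3) and (8),
$$f(x_k+au_k)\le f_k-a+\tfrac12(1+\tau)a^2\|u_k\|^2_{H_k}\le f_k-\gamma a.\tag{16}$$
For $k\in\mathcal I_2$, the grid point $B^{-2}$ corresponds to $a=A_k$, so $a_k\ge A_k$. Integration over $[x_k,x_k+A_ku_k]$ gives $(1+\tau)\rho_k\ge X_k^2/B^2$, which implies (b).

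By Lemma 3.3, $X_k\le\bar B$ for all $k\ge k_0$. Thus (16) applies at all these iterations, and
$$a_k\ge\min\{D_k,\sigma A_k\}\ge\eta\sigma\|g_k\|^2/B^2 .$$

The remaining step is standard for nonmonotone searches; compare [4]. Strong convexity on $U$ gives
$$\tfrac\mu2\|x_k-x_*\|^2\le f_k-f_*\le\|g_k\|^2/(2\mu).$$
Since $2\eta\sigma\mu/B^2<1$, we obtain $a_k+F_k-f_k\ge(2\eta\sigma\mu/B^2)(F_k-f_*)$. Substituting in (6) proves (15). The last assertion follows from $f_k\le F_k$, the last display and (H2). □

**Corollary 3.7.** *Let $\gamma<1/2$, let (H2) hold, and apply CSCG.*

1. *If $f$ is $\mu$-strongly convex with an $M$-Lipschitz Hessian, then for every $x_0$ and every $k$,*
$$f_k-f_{\inf}\le2(f_0-f_{\inf})e^{-k/(CK)},\qquad K:=\frac{1+L}\mu+\frac{M^2L(f_0-f_{\inf})}{\mu^4},$$
*where $C$ depends only on $\eta,\sigma,\gamma,\bar\nu$ and $N_2$.*
2. *If $x_k\to x_*$, $f$ is $C^2$ near $x_*$ and $\nabla^2f(x_*)\succ0$, then the convergence is R-linear. The hypothesis $x_k\to x_*$ holds under (H1) if $x_*$ is the only stationary point in $\mathcal L$.*

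*Proof.* For item 1, take $U=\mathbb R^n$, $k_0=0$ and $r=\tau\mu/M$, with $r=\infty$ if $M=0$. Since $X_0\le\sqrt L$, we have $B^2/\mu=O(K)$. Iterate (15), whose factor is at least $1/2$.

For item 2, $x_*$ is stationary by Theorem 3.4, and (H3) holds with a small ball $U$ about $x_*$ and a small $r$. In the last situation, $x_*$ is the unique minimizer and, by Theorem 3.4, an accumulation point. Since $\{f_k\}$ converges, every accumulation point is a minimizer. Hence $x_k\to x_*$. □

On strongly convex quadratics, item 1 gives $O\big(\frac{1+L}{\mu}\ln\frac1\epsilon\big)$ iterations for relative accuracy $\epsilon$. This is the order of the standard bound for steepest descent with the same backtracking.

## 4. A counterexample

We now show that the condition $\Omega_k\to0$ cannot be dropped from Theorem 3.5. Prescribing iterates that approach a polygon, and fitting a function to them afterwards, is an idea of Powell [16]; see also [3, 12], and [7] for a recent related construction. Here the orbit is driven by the remembered gradient norm, and every step must also be the one that backtracking selects.

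**Theorem 4.1.** *Let $\eta,\sigma,\gamma\in(0,1)$. There are $f\in C^\infty(\mathbb R^2)$, equal to $1+\|x\|^2$ outside a compact set, a point $x_0$ and $\kappa\in(0,1)$ with the following property. For all windows with $n_1(k)\ge1$ on $\mathcal I_1$, and all $n_2(k)$ and $\nu_k$, NSCG gives $\|g_k\|\in\{1,\kappa\}$ for every $k\ge1$.*

Such a function satisfies (H1) and (H2), so [8, Theorem 3.6] is false for these windows.

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$, with real inner product $\langle\cdot,\cdot\rangle$, and let $\omega:=e^{\mathrm i\pi/3}$.

*Parameters.* For small $\kappa>0$ put
$$\beta:=\frac{\eta+(1-\eta)\kappa^2}{1+\kappa},\quad b:=\frac{1+\eta}\kappa-\beta,\quad \Lambda:=\frac\beta{2\kappa^2},\quad w_*:=\frac{\sqrt3\,b}{2\kappa^2(\Lambda-1)}.$$
Choose $\theta\in\big(\sigma(1-\gamma)/2,\,(1-\gamma)/2\big]$ such that $\theta/b$ is a positive integer power of $\sigma$. Put
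$$\xi:=\frac{\theta\beta}b,\qquad z:=\frac{(1+\xi)w_*+(1-\theta)\mathrm i}{1-\omega/\Lambda},\qquad p:=\operatorname{Im}z .$$
As $\kappa\to0$, we have $\Lambda\sim\eta/(2\kappa^2)$, $w_*=O(1/\kappa)$, $\xi=O(\kappa)$ and $p=1-\theta+O(\kappa)$. So all small $\kappa$ satisfy $p>0$ and
$$1+\xi<1/\sigma,\qquad \kappa(1-p)\le p-\gamma,\qquad p/\Lambda\le\kappa(1-p-\gamma\theta).\tag{17}$$
By continuity of $\Lambda$, we can fix such a $\kappa$ for which $1/\Lambda$ is a positive integer power of $\sigma$.

Finally, let $\varepsilon$ be a sufficiently small power of $\sigma$, and put $w_j:=\Lambda^j/\varepsilon-w_*$. Then
$$w_{j+1}=\frac{\beta w_j+\sqrt3\,b}{2\kappa^2},\qquad w_j\ge\max\Big\{1,\frac b{\sqrt3\beta}\Big\}.\tag{18}$$

*Directions.* Prescribe
$$g_0:=-1/w_0,\qquad g_{2j+1}:=\mathrm i\omega^j,\qquad g_{2j+2}:=-\kappa\mathrm i\omega^j\qquad(j\ge0).$$
We claim that NSCG produces
$$d_{2j+1}=\omega^j(w_j-\mathrm i),\qquad d_{2j+2}=\omega^j(\beta w_j+b\mathrm i).$$
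Since $\langle g_1,d_0\rangle=0$, we have $1\in\mathcal I_2$ and $d_1=w_0-\mathrm i$.

Given $d_{2j+1}$, we get $\langle g_{2j+2},d_{2j+1}\rangle=\kappa>0$. So $2j+2\in\mathcal I_1$, $G_{2j+2}=1$ and $\langle d_{2j+1},y_{2j+1}\rangle=1+\kappa$. Formula (1) gives the stated $d_{2j+2}$.

Next, $\langle g_{2j+3},d_{2j+2}\rangle=(b-\sqrt3\beta w_j)/2\le0$. So $2j+3\in\mathcal I_2$, and (1) and (18) give
$$d_{2j+3}=-g_{2j+3}+\kappa^{-2}\langle\omega^{j+1},d_{2j+2}\rangle\omega^{j+1}=\omega^{j+1}(w_{j+1}-\mathrm i).$$

*Iterates.* Prescribe the steps
$$\alpha_0:=1,\qquad \alpha_{2j+1}:=\varepsilon\Lambda^{-j},\qquad \alpha_{2j+2}:=(\theta/b)\varepsilon\Lambda^{-j},$$
all of which lie on the backtracking grid. Put $V_0:=0$, $V_{j+1}:=V_j+(1+\xi)\omega^j$ and $W_j:=V_j+\omega^j$. The $V_j$ are the vertices of a regular hexagon, and $W_j$ lies inside the edge $[V_j,V_{j+1}]$. Define
$$x_{2j+1}:=V_j+\varepsilon(\omega/\Lambda)^jz,\qquad x_{2j+2}:=W_j+\varepsilon(\omega/\Lambda)^j(z-w_*-\mathrm i),$$
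and $x_0:=x_1-1/w_0$. We have
$$\alpha_{2j+1}d_{2j+1}=\omega^j-\varepsilon(\omega/\Lambda)^j(w_*+\mathrm i),\qquad \alpha_{2j+2}d_{2j+2}=\xi\omega^j-\varepsilon(\omega/\Lambda)^j(\xi w_*-\theta\mathrm i).$$
By the definition of $z$, it follows that $x_{k+1}=x_k+\alpha_kd_k$ for all $k$.

*Earlier trial points.* These have the form $x_k+\sigma^{-m}(x_{k+1}-x_k)$ with $k,m\ge1$. The affine function $\langle\mathrm i\omega^{j+1},x-V_{j+1}\rangle$ is nonnegative on the hexagon. For small $\varepsilon$ it decreases along steps $2j+1$ and $2j+2$. At the earlier trial points of these two steps it is therefore at most
$$\tfrac{\sqrt3}2(1+\xi-1/\sigma)+O(\varepsilon)\qquad\text{and}\qquad\tfrac{\sqrt3}2\,\xi(1-1/\sigma)+O(\varepsilon),$$
respectively, uniformly in $j$ and $m$. By (17), there is $r_0>0$, independent of small $\varepsilon$, such that the twelve closed discs of radius $2r_0$ about the $V_j$ and $W_j$ are disjoint and contain no earlier trial point. For small $\varepsilon$, all iterates lie in the concentric open discs of radius $r_0$.

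*The function.* Using smooth cutoffs, choose $f$ equal to $1+\|x\|^2$ outside the larger discs, and equal to
$$\langle\mathrm i\omega^j,x-V_j\rangle\qquad\text{and}\qquad-\kappa\langle\mathrm i\omega^j,x-W_j\rangle$$
on the smaller discs about $V_j$ and $W_j$, respectively.

The point $x_0$ differs from $x_1$ and has imaginary part $\varepsilon p$. The later iterates in its disc have imaginary part at most $\varepsilon p/\Lambda^6$. We may thus alter $f$ in a small neighbourhood of $x_0$, away from all other iterates and trial points, so that $f(x_0)=1/2$ and $\nabla f(x_0)=g_0$. All gradients are then as prescribed, and
$$f_{2j+1}=\varepsilon\Lambda^{-j}p,\qquad f_{2j+2}=\varepsilon\Lambda^{-j}\kappa(1-p).$$

*The line search.* We have $a_{2j+1}=\varepsilon\Lambda^{-j}$ and $a_{2j+2}=\kappa\theta\varepsilon\Lambda^{-j}$. So (17) gives $f_{k+1}\le f_k-\gamma a_k$ for $k\ge1$. For $k=0$ this inequality reads $\varepsilon p\le1/2-\gamma/w_0^2$, which holds for small $\varepsilon$. Since $R_k\ge f_k$, every prescribed step satisfies (2). At every earlier trial point, $f\ge1>f_0\ge R_k$, so that point is rejected. Hence NSCG generates exactly this sequence. □

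The gap in [8] lies in Case (ii) of the proof of its main theorem. That step needs $D_{k-1}\le\|g_{k-1}\|^2$, which can fail when $k-1\in\mathcal I_1$. In the example, the ratio of the two sides is $b/\kappa$.

## 5. Compressive sensing

The recovery problem in [8] is the minimization of
$$\Psi(x):=\tfrac12\|Ax-b\|^2+\chi\sum_{i=1}^n\sqrt{x_i^2+\varepsilon},$$
with sensing matrix $A$ and observations $b$. Fix $\chi,\varepsilon>0$. Then $\Psi$ is smooth and coercive, and
$$0\prec\nabla^2\Psi(x)=A^TA+\chi\operatorname{diag}\big(\varepsilon(x_i^2+\varepsilon)^{-3/2}\big)\preceq\big(\|A\|^2+\chi/\sqrt\varepsilon\big)I .$$
So (H1) and (H2) hold, and the unique minimizer is the only stationary point.

Let $\gamma<1/2$. By Theorem 3.5, NSCG converges to this minimizer for every $A$, $b$ and $x_0$. By Corollary 3.7, CSCG converges to it R-linearly. The compressive sensing experiments in [8] also rescale $\beta_k$ and decrease $\varepsilon$ during the run; these statements do not cover that variant.

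## 6. Conclusion

With a nontrivial gradient memory, the extended Dai–Yuan method can fail under (H1) and (H2). For $C^2$ functions and $\gamma<1/2$, it can do so only by crossing ridges whose heights do not tend to zero. Changing one denominator removes the failure under (H2) alone. For $\gamma<1/2$, it also gives an explicit global linear rate, without restarts, on strongly convex functions with Lipschitz Hessians. For general nonconvex functions our bound is logarithmic, and we do not obtain the $O(\epsilon^{-2})$ complexity known for restarted methods.
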